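# Linear Space Direct Pattern Sampling without Tuple Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the main result of Boley, Moens, and Gärtner (KDD 2012): itemsets can be sampled exactly, in linear space, in proportion to an additive or multiplicative prior times a fixed number $c$ of positive or negative support factors. We assume that the total weight is nonzero and count real arithmetic at unit cost. The original proof uses coupling from the past (CFTP) and computes the weights of record tuples by inclusion–exclusion. The known reduction of CFTP to rejection sampling removes only the first ingredient. We remove both by drawing the pattern from a single record, the lightest in the tuple. Correctness then follows from one cancellation. On every input, the success probability of a round equals the coalescence probability of the original algorithm. For positive factors on one dataset of $m$ records, the bound on the expected number of rounds improves from $m^c$ to $m^{c-1}$.

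**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications—*Data Mining*

**Keywords:** Local patterns, Exact sampling, Rejection sampling, CFTP

## 1. INTRODUCTION

This paper revisits the problem of drawing a random itemset from a dataset without listing the candidates. A typical target distribution is

$$\mathcal F(F)\ \propto\ b(F)\,\mathsf{supp}(F)^2, \tag{1}$$

where $b$ is a prior weight and $\mathsf{supp}(F)$ counts the records containing $F$.

For this example our sampler works as follows. Let the weight of a record be the total prior weight of the patterns it contains. Draw two records independently, each in proportion to the square root of its weight, and call their weights $x\le y$. Draw a pattern from the lighter record according to the prior. If the other record also contains the pattern, return it with probability $\sqrt{x/y}$. If nothing is returned, start again. The weights cancel, since

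$$\sqrt{xy}\cdot \frac{b(F)}{x}\cdot\sqrt{x/y}=b(F).$$

Thus each of the $\mathsf{supp}(F)^2$ pairs containing $F$ contributes the same amount, and we obtain (1). The same calculation works for any number of positive and negative factors.

### 1.1 Two-step Sampling and Rejection

The two-step method of Boley, Lucchese, Paurat, and Gärtner [2], generalized by Boley, Moens, and Gärtner [3], handles $c$ factors as follows.

**Step 1** Choose $c$ records in proportion to their *tuple weight*, the total prior weight of the patterns compatible with all of them.

**Step 2** Choose one of these patterns according to the prior.

Tabulating the tuple weights of $m$ records takes up to $m^c$ space. The main result of [3] is that linear space suffices. There, Step 1 is carried out by applying CFTP [11] to a Metropolis–Hastings chain with independent proposals (see also [4]).

For such chains, CFTP is known to reduce to von Neumann's rejection sampling [12]. This was observed by Murdoch and Green [8]; see also Liu [7], Murray [9], and Wang [13, Sec. 5.2]. Substituting rejection sampling into [3] gives the simplest earlier route to the result that we know of, and we take it as our baseline.

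That route still has to compute the weight of each proposed tuple, by inclusion–exclusion over all subsets of the negative factors. For Step 2 it must extend this computation to tuples conditioned on a partially chosen pattern.

### 1.2 Outline and Contributions

The main result of [3] consists of its Propositions 1 and 2 (exactness), Remark 1 (space), and Section 4.2 (time). We prove these guarantees, for the same class of distributions, with a sampler that never computes a tuple weight (Section 3, Theorem 3). Table 1 compares the proofs.

| Ingredient | [3] | [3] with rejection | Here |
|---|---|---|---|
| Markov chain, CFTP theorem, replay of random numbers | yes | no | no |
| Tuple weights by inclusion–exclusion | yes | yes | no |
| Tuple weights conditioned on a partial pattern | yes | yes | no |
| Separate arguments for the tuple and pattern distributions | yes | yes | no |
| Records constraining the item-by-item sampler | $c$ | $c$ | 1 |

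**Table 1: What each proof requires.**

The proposal distribution and item-by-item sampling come from [3]. Drawing candidates from the smallest of several sets, and bounding a minimum by a geometric mean, are familiar from join algorithms and subgraph sampling [10, 1]. A related rejection scheme for joins appears in [6]. Our contribution is to use these ideas to eliminate the tuple weights at no loss in success probability.

Proposition 2 of [3] concerns one particular CFTP routine, so Section 4 also gives a direct proof for that routine. The technique in that section is standard, and Theorem 3 does not depend on it.

## 2. PRELIMINARIES

Arithmetic operations, comparisons, $c$-th roots, and uniform draws from $[0,1)$ take unit time, and a number takes unit space. This model is implicit in [3]. We write $[A]$ for the indicator of a statement $A$.

### 2.1 Patterns and Distributions

Let $E$ be a set of $n$ items. A **dataset** $\mathcal D$ is a list of $m$ **records** $D\subseteq E$, with size $\|\mathcal D\|=\sum_D|D|$. Repeated records are treated as distinct. A **pattern** is a set $F\subseteq E$ with $|F|\ge2$. Given item weights $b(e)>0$, the **prior** is either multiplicative, $b(F)=\prod_{e\in F}b(e)$, or additive, $b(F)=\sum_{e\in F}b(e)$.

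There are $c\ge1$ **factors**. Factor $i$ has a data portion $\mathcal D_i\subseteq\mathcal D$ and is either positive or negative. Let $\mathcal I_i(D)$ be the set of patterns contained in $D$ if $i$ is positive, and the set of patterns not contained in $D$ if $i$ is negative. The corresponding positive or negative support is

$$q_i(F)=|\{D\in\mathcal D_i: F\in\mathcal I_i(D)\}|.$$

The **target distribution** on patterns is

$$\mathcal F(F)=\frac{b(F)}{Z}\prod_{i=1}^c q_i(F), \tag{2}$$

where $Z$ is the normalizing constant. As in [3], we assume throughout that $Z>0$, so that $\mathcal F$ exists.

### 2.2 Record and Tuple Weights

A **tuple** is an element $\vec D=(D_1,\dots,D_c)$ of $\mathcal D_1\times\dots\times\mathcal D_c$. The patterns **compatible** with it form the set $\mathcal I(\vec D)=\bigcap_i\mathcal I_i(D_i)$. Each pattern $F$ is therefore compatible with exactly $\prod_i q_i(F)$ tuples.

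The **record weights**, **tuple weights**, and **proposal weights** are, respectively,

$$w_i(D)=\sum_{F\in\mathcal I_i(D)}b(F),\qquad w(\vec D)=\sum_{F\in\mathcal I(\vec D)}b(F),\qquad \overline w(\vec D)=\prod_{i=1}^c w_i(D_i)^{1/c}.$$

Put $\overline Z=\sum_{\vec D}\overline w(\vec D)$ and $p=Z/\overline Z$. A tuple with distribution $\overline w/\overline Z$ is obtained by drawing each $D_i$ independently in proportion to $w_i(D_i)^{1/c}$. This is the proposal distribution specified by Equation (11) of [3].

## 3. LINEAR SPACE SAMPLING

We first give the sampler and prove it correct. We then implement its one subroutine and bound the cost.

### 3.1 Algorithm

A pattern compatible with a tuple is compatible with each of its records. We may therefore draw a candidate from any one record and test it against the others. Drawing from record $k$ introduces the denominator $w_k(D_k)$, which we cancel with a coin of bias $w_k(D_k)/\overline w(\vec D)$. For the lightest record this ratio is a probability, because a minimum is at most a geometric mean.

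---

**Algorithm 1** Sampling from the Lightest Record

**Require:** factors and prior as in Section 2.1, with $Z>0$
**Returns:** a tuple $\vec D\sim w/Z$ and a pattern $F\sim\mathcal F$

Repeat the following round with fresh randomness:

1. **draw** $\vec D\sim\overline w/\overline Z$
2. **let** $k$ be the first index minimizing $w_k(D_k)$
3. **draw** $F\in\mathcal I_k(D_k)$ with probability $b(F)/w_k(D_k)$
4. **if** $F\in\mathcal I(\vec D)$, **return** $(\vec D,F)$ with probability $w_k(D_k)/\overline w(\vec D)$

---

All denominators are positive, since line 1 only draws tuples with $\overline w(\vec D)>0$.

**Proposition 1.** *Each round of Algorithm 1 succeeds with probability $p>0$, so the algorithm terminates with probability 1. The returned pattern has distribution $\mathcal F$, and the returned tuple has distribution $w/Z$. Given the tuple, the pattern is distributed on $\mathcal I(\vec D)$ in proportion to $b$.*

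*Proof.* Only compatible pairs are returned. If $F\in\mathcal I(\vec D)$, then $w_i(D_i)\ge b(F)>0$ for every $i$, and a round returns $(\vec D,F)$ with probability

$$\frac{\overline w(\vec D)}{\overline Z}\cdot\frac{b(F)}{w_k(D_k)}\cdot\frac{w_k(D_k)}{\overline w(\vec D)}=\frac{b(F)}{\overline Z}. \tag{3}$$

Summing (3) over the tuples compatible with $F$ gives $b(F)\prod_iq_i(F)/\overline Z=p\,\mathcal F(F)$. In particular, a round succeeds with probability $p$. Summing (3) over the patterns compatible with $\vec D$ gives $w(\vec D)/\overline Z=p\,w(\vec D)/Z$.

The rounds are independent and identically distributed, so the output probabilities are these one-round probabilities divided by $p$. The conditional distribution is read off from (3). □

Steps 1 and 2 of Section 1.1 draw from exactly this marginal and this conditional distribution. Hence they also produce $\mathcal F$, which is Proposition 1 of [3].

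### 3.2 Implementation

It remains to compute the record weights and to carry out line 3. Both tasks involve one record. If its items are listed first, the last item of a pattern determines whether the record contains that pattern. This lets us treat positive and negative factors together.

**Proposition 2.** *All record weights can be computed in total time $O(n+\|\mathcal D\|+cm)$. If $w_i(D)>0$, a pattern can be drawn from $\mathcal I_i(D)$ in proportion to $b$ in $O(n)$ time and space.*

*Proof.* Number the items $e_1,\dots,e_n$ so that $D=\{e_1,\dots,e_d\}$. Then $\mathcal I_i(D)$ consists of the patterns whose largest index lies in $R$, where $R=\{1,\dots,d\}$ for positive $i$ and $R=\{d+1,\dots,n\}$ for negative $i$.

For a nonempty $X\subseteq\{e_{j+1},\dots,e_n\}$, let $h(X,j)$ be the total prior weight of the patterns $X\cup G$ with $G\subseteq\{e_1,\dots,e_j\}$. Summing over all $G$ and removing the only possible singleton gives

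$$h(X,j)=-[\,|X|=1\,]\,b(X)+\begin{cases} b(X)\prod_{l\le j}(1+b(e_l)) & \text{(multiplicative)},\\[3pt] 2^j\big(b(X)+\tfrac12\sum_{l\le j}b(e_l)\big) & \text{(additive)}.\end{cases}$$

After tabulating the prefix products, prefix sums, and powers of two, we can evaluate $h(X,j)$ from $b(X)$ and $|X|$ in constant time.

*Weights.* Grouping patterns by their last item gives $w_i(D)=\sum_{t\in R}h(\{e_t\},t-1)$. For positive $i$ this uses only the items of $D$, and so takes time $O(d+1)$. For negative $i$, subtract the positive value from the total weight of all patterns. That total is computed once, as the positive value for $D=E$. Computing the positive value once per record proves the first claim.

*Sampling.* Draw $t\in R$ with probability $h(\{e_t\},t-1)/w_i(D)$ and set $X=\{e_t\}$. For $j=t-1,\dots,1$, add $e_j$ to $X$ with probability $h(X\cup\{e_j\},j-1)/h(X,j)$, updating $b(X)$ as we go. Since

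$$h(X,j)=h(X\cup\{e_j\},j-1)+h(X,j-1),$$

the probability of either decision is the new value of $h$ divided by the old one. In particular, the value zero is never reached. The probabilities telescope, so each $F\in\mathcal I_i(D)$ is produced with probability $h(F,0)/w_i(D)=b(F)/w_i(D)$. □

### 3.3 Time and Space Complexity

We can now state the complete result.

**Theorem 3.** *Consider any distribution (2) with $Z>0$, in the unit-cost model of Section 2.*

1. *Algorithm 1 terminates with probability 1 and returns a tuple $\vec D\sim w/Z$ and a pattern $F\sim\mathcal F$.*
2. *Its preprocessing time and total space are $O(n+\|\mathcal D\|+cm)$.*
3. *It performs $1/p$ rounds in expectation, each in time $O(c(n+\log m))$.*
4. *If all factors are positive and all $\mathcal D_i=\mathcal D$, then $1/p\le m^{c-1}$.*

*Proof.* Part 1 and the expected number of rounds follow from Proposition 1.

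In preprocessing, compute the record weights by Proposition 2. For each $i$, store the cumulative sums of $w_i(D)^{1/c}$ over $\mathcal D_i$. A round then consists of $c$ binary searches, one draw by Proposition 2, $c$ subset tests, and $O(c)$ further operations. Nothing from a failed round is kept. This proves parts 2 and 3.

In part 4 all $w_i$ equal $w_1$, and $w_1(D)=w(D,\dots,D)$. By the inequality of arithmetic and geometric means,

$$\overline Z\le\sum_{\vec D}\frac1c\sum_{i=1}^c w_1(D_i)=m^{c-1}\sum_{D\in\mathcal D}w(D,\dots,D)\le m^{c-1}Z.$$

The last step uses $\sum_{\vec D}w(\vec D)=Z$, which follows from part 1. □

The time analysis in [3] counts proposals. It gives $O(1/p_c)$ of them in expectation, where $p_c$ is the probability that a uniform $u\in[0,1)$ is at most $w(\vec D)/\overline w(\vec D)$ for a proposed tuple $\vec D$. Since $w(\vec D)\le\min_i w_i(D_i)\le\overline w(\vec D)$, we have

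$$p_c=\sum_{\vec D}w(\vec D)/\overline Z=p.$$

Part 3 thus matches that bound on every input.

Part 4 improves the bound $m^c$ of [3], and it is tight. For $m$ disjoint records of two items each, with unit multiplicative weights, $Z=m$ and $\overline Z=m^c$.

*Remark 1.* On sparse data, only the successful round needs to scan $E$. In line 3, list the items of $D_k$ first and the remaining items of the tuple's records next. Draw $t$ by accumulating its probabilities in increasing order, using the known total $w_k(D_k)$. If $t$ lies beyond the listed items, no record of the tuple contains $F$. The compatibility test then fails if some factor is positive and passes otherwise, so line 4 can be decided before $F$ is completed. Apart from the binary searches, a failed round therefore costs $O(c+\sum_i|D_i|)$.

## 4. THE CFTP ROUTINE

We now prove Proposition 2 of [3] for the routine as given there. The argument separates regenerating steps from the other steps, as in Murdoch and Green [8] and Hobert and Robert [5]. A related calculation appears in [13, Remark 1]. No theorem about Markov chains is needed.

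Write $x,y$ for tuples with positive proposal weight, and put

$$\mu=\overline w/\overline Z,\qquad r=w/\overline w\le1,\qquad \pi=w/Z=\mu r/p.$$

Add a symbol $\bot$ with $r(\bot)=1$. In this notation, Algorithm 3 of [3] reads as follows.

---

**Algorithm 2** The CFTP Routine of [3]

**Require:** independent $C_t\sim\mu$ and uniform $u_t\in[0,1)$, for $t\ge0$
**Returns:** a tuple with distribution $\pi$

For $i=2,3,\dots$:

1. $x\leftarrow\bot$
2. **for** $t=2^i,\dots,0$: **if** $u_t\le r(C_t)/r(x)$ **then** $x\leftarrow C_t$
3. **if** $x\ne\bot$, **return** $x$

---

Almost surely every $u_t$ is positive, so a state with $r(x)=0$ is never entered.

**Proposition 4.** *If $Z>0$, Algorithm 2 terminates with probability 1, takes $O(1/p)$ steps in expectation, and returns a tuple with distribution $\pi$.*

*Proof.* Call $t$ a *hit* if $u_t\le r(C_t)$. The probability that $t$ is a hit with $C_t=y$ is $\mu(y)r(y)=p\,\pi(y)$. Hence the smallest hit $T$ is finite almost surely, and $\mathbb E[T+1]=1/p$.

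At a hit every state moves to $C_t$, because $r\le1$, and $\bot$ moves only at hits. The routine therefore stops at the first $i\ge2$ with $2^i\ge T$, after $O(T+1)$ steps. Its output is obtained from $C_T$ by applying the steps $T-1,\dots,0$.

Condition on the value of $T$. The pairs $(C_t,u_t)$ remain independent, $C_T$ has distribution $\pi$, and each pair with $t<T$ is conditioned on not being a hit. Such pairs exist only if $p<1$. If the state before such a step has distribution $\pi$, then for $x\ne y$ in the support of $\pi$, the probability of being at $x$ and moving to $y$ is

$$\pi(x)\,\mu(y)\,\frac{\min\{1,r(y)/r(x)\}-r(y)}{1-p}
=\mu(x)\mu(y)\,\frac{\min\{r(x),r(y)\}-r(x)r(y)}{p(1-p)}.$$

This is symmetric in $x$ and $y$, so each state gains as much probability as it loses. Every remaining step thus preserves $\pi$. □

## 5. DISCUSSION

Tuple weights describe the distribution of the records in two-step sampling, but a sampler does not have to know them. One pattern drawn from the lightest record supplies both the acceptance test for the tuple and the final output. The proof then reduces to Equation (3), a sampler for one record, and the inequality of means.

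We have made no experimental comparison. As in [3], the expected number of rounds has no general polynomial bound when negative factors or different data portions are present.

Proposition 1 uses nothing specific to itemsets. It holds for any finite pattern language with positive prior weights. The sampler can be run whenever one can test compatibility and can weigh and sample the patterns of a single record.
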